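# The Congestion Cost of Tolerating Random Faults in Highly Connected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Messages are to be sent between arbitrary pairs of nodes of an undirected, $\lambda$-edge-connected network. The network has $m$ unit capacity channels, each failing independently with probability at most $f$. Every message is assigned a set of channels before the faults occur, and all the messages must arrive with probability at least $1-\epsilon$, where $\epsilon$ is inverse polynomial in $m$. For large $m$, we compare the congestion that this requires with the optimal congestion of the fault-free network.

For any fixed $f<1$ and $\gamma>0$, a randomized polynomial-time algorithm loses a factor of at most $m^{\gamma}$, provided that $\lambda\ge C\log m$ for a suitable constant $C$. Logarithmic connectivity is needed in general even for feasibility, and a loss of $m^{\Omega(1/\log\lambda)}$ can be unavoidable. If $f\le 1/\log m$ and $\lambda\ge\log^5m$, a deterministic polynomial-time algorithm loses only $O(\log^2m)$. If moreover the failure probabilities are equal and $\epsilon\le1/m$, it is an $O(\log m)$-approximation algorithm for Minimum Fault-Tolerant Congestion. No assumption is made on the diameter or the expansion of the network.

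**Keywords:** Fault-tolerant routing, random faults, congestion, approximation algorithms.

## 1 Introduction

A network that cannot wait for faults to be located has to protect its traffic in advance. It sends every message over more channels than a single path would need, and pays for this in congestion. The question is how much it has to pay.

Fotakis and Spirakis [1] studied this question for parallel channels between one source and one destination. They defined Minimum Fault-Tolerant Congestion and gave a 4-approximation algorithm for identical capacities. Their method partitions the channels into groups, each of which behaves like one reliable channel, and then solves a fault-free problem on the groups.

In this work, the channels form an arbitrary undirected network of edge connectivity $\lambda$, and each message has its own endpoints. A channel need not have any parallel channels to be grouped with. Replicating a message on separate end-to-end paths does not help, since a long path almost surely contains a fault. Flooding the whole network is reliable, but can multiply the congestion by a polynomial factor.

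We show that connectivity alone allows the faulty network to emulate the fault-free one. Let $B$ be the optimal fractional congestion without faults, let $s_{\max}$ be the largest message size, let $\epsilon\ge m^{-c}$ for a constant $c$, and let $m$ be large. For unit capacity channels, we compute in polynomial time a $(1-\epsilon)$-fault-tolerant assignment of congestion at most $\alpha B+s_{\max}\log m$, with $\alpha$ as follows.

| Failure probability | Connectivity | Factor $\alpha$ | Algorithm |
|---|---|---|---|
| any fixed $f<1$ | $\lambda\ge C(f,c,\gamma)\log m$ | $m^\gamma$, for any fixed $\gamma>0$ | randomized |
| $f\le1/\log m$ | $\lambda\ge\log^5m$ | $O(\log^2m/\log\log m)$ | deterministic |
| any fixed $f<1$ | $\lambda\ge m^{\Omega(1)}$ | $O(\log m)$ | deterministic |

By the first line, faults of any constant rate cost a factor of $m^{o(1)}$ as soon as $\lambda=\omega(\log m)$. We prove that this cannot be improved to a polylogarithmic factor when $\lambda$ is polylogarithmic. The other two lines are instances of a single bound, Theorem 5.2. For equal failure probabilities and $\epsilon\le\min\{f^2,1/m\}$, that bound is optimal up to a constant factor at the connectivities shown. The assignments can also be made oblivious, at the price of another factor of $O(\log m)$ in expected congestion.

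To our knowledge, no subpolynomial bound was known for general networks under connectivity assumptions of this kind. Routes fixed in advance have been studied in particular topologies, such as complete networks [2] and hypercubes [3]. If routes may be chosen *after* the faults, then Karger's sampling theorem [4] and the flow-cut gap [5] give a factor of $O(\log m)$ for fixed $f$ and $\lambda\ge C\log m$. Our lower bound shows that this is unattainable with fixed routes. Low congestion cycle covers [6] and their extension [7] protect against a bounded number of worst-case faults, whereas here about $fm$ channels may fail. Reliable backbones [8] are single sparse subgraphs, and do not address congestion. The recent approximation scheme for two-terminal reliability [9] evaluates a given subgraph, but does not design one.

Several of our tools come from earlier work. Cutting a tree into blocks and finding short cycles among the blocks is an idea of Parter and Yogev [6]. Repeated removal of spanners appears in [10], and clustering at growing scales in [11]. The passage from average length to congestion follows Räcke [12]. Lemma 4.3 is a version of the DNF sparsification theorem of Lovett and Zhang [13], for which we give a short proof. The main difficulty is that the protection of one channel must be built from other protected channels, and the losses of these nested levels must be kept from compounding.

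Section 2 defines the problem and the protection schemes that replace the partitions of [1]. Section 3 gives a deterministic construction of protection schemes, and Section 4 a randomized one for logarithmic connectivity. Section 5 turns them into assignments, and Section 5.1 proves the lower bound. Section 6 lists open problems.

## 2 Notation and Definitions

A network is an undirected, loopless, $\lambda$-edge-connected multigraph $G=(V,E)$, where $\lambda\ge2$. Its $m\ge|V|$ edges are called channels and have unit capacity. Channel $e$ fails independently with probability $f_e\le f$, where $0<f<1$, and is otherwise *active*. A set of channels *joins* two nodes if it contains a path of active channels between them. We write
$$\psi(r)=1-(1-f)^r,$$
which bounds the probability that at least one of $r$ given channels fails. The symbol $\log$ denotes the logarithm to base 2.

### 2.1 Minimum Fault-Tolerant Congestion in Networks

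**Definition 2.1. (Minimum Fault-Tolerant Congestion)**

INSTANCE: A network $G$, a rational $\epsilon\in(0,1)$, and a set $M$ of messages. Message $j$ has an integer size $s_j\ge1$ and two distinct endpoints.

FEASIBLE SOLUTION: A $(1-\epsilon)$-fault-tolerant assignment, that is, a map $\phi:M\to2^E$ such that, with probability at least $1-\epsilon$, every $\phi(j)$ joins the endpoints of $j$.

OBJECTIVE: Minimize $\mathsf{Cong}(\phi)=\max_{e}\sum_{j:e\in\phi(j)}s_j$.

For $|V|=2$, this is the identical capacities problem of [1]. We denote the optimum by $\mathsf{Cong}^\star$. We let $B$ be the least congestion of a fractional multicommodity flow that routes $M$ without faults. Even without faults, every assignment has congestion at least $\max\{B,s_{\max}\}$.

For example, let $G$ be a path of $m/\lambda$ links, each consisting of $\lambda$ parallel channels with a fixed failure probability $f$. Its two ends are joined with probability $(1-f^\lambda)^{m/\lambda}$, which tends to 0 if $\lambda\le\frac{\log m}{2\log(1/f)}$. Hence, below logarithmic connectivity, even one message may have no feasible assignment.

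### 2.2 Protection Schemes

**Definition 2.2.** A *protection scheme* gives each channel $e$ a set $H_e\subseteq E$, called its *guard*. The scheme *fails* if some $H_e$ does not join the ends of $e$. Given positive lengths $\ell_e$, and writing $\ell(A)=\sum_{e\in A}\ell_e$, the *stretch* of the scheme is $\sum_e\ell(H_e)/\ell(E)$.

We shall construct schemes of small stretch for arbitrary rational lengths. The constructions use three known facts.

**(F1)** A graph on $N$ nodes with no cycle of length at most $2h$ has at most $2N^{1+1/h}$ edges. The *greedy spanner* [14] of a multigraph scans the edges, and keeps an edge unless its ends are already connected by a path of at most $2h-1$ kept edges. It therefore has at most $2N^{1+1/h}$ edges.

**(F2)** A loopless multigraph with $N$ nodes and at least $kN$ edges has a $k$-edge-connected subgraph on two or more nodes. It is found by repeatedly splitting along cuts of fewer than $k$ edges. Also, a $k$-edge-connected multigraph on $N$ nodes has a $k$-edge-connected spanning subgraph with at most $kN$ edges, computable in polynomial time [15].

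**(F3)** Suppose that the edges of a $k$-edge-connected multigraph on $N$ nodes fail independently with probability at most $f$, and that $f^k\le N^{-4}$. Then it becomes disconnected with probability at most $2N^2f^k$ [16].

## 3 Protection by Disjoint Detours

The algorithm Disjoint Detours (Figure 1) maintains a forest $F$ of channels that already have guards, and treats these channels as reliable. An unguarded channel receives $k$ detours. A detour may travel far along $F$, but it uses fewer than $2h$ unguarded channels, and only these count towards its risk.

Each phase guards at least half of the remaining channels. However, the number that enter $F$ is only a $2/\lambda$ fraction of the remaining channels. This keeps the forest cheap for the later phases.

---

**Algorithm Disjoint Detours – DD**

**Input:** A network $G$, lengths $\ell$, and integers $h,k\ge1$.

**Output:** A protection scheme.

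Let $X=\lceil16km^{1/h}\rceil$, and let $F$ be the forest on $V$ with no edges. While the number $u$ of unguarded channels is at least $\lambda$, perform the following phase.

1. In each tree of $F$, take a closed walk that traverses every edge twice. List the ends of unguarded channels in the order in which the walk first visits their nodes. Cut the list into *blocks* of between $X$ and $2X$ consecutive ends. The *connector* of a block is the part of the walk from its first end to its last.
2. Let $S$ be the total price of the channels of $F$ (prices are set in step 4), and let $\theta=32XS/u$. Let $\tau$ be the $\lceil u/8\rceil$-th largest length in $E$. Set aside every unguarded channel that is longer than $\tau$, or that has an end in a block whose connector has price more than $\theta$.
3. The other unguarded channels form a multigraph $\Gamma$ on the blocks. Repeat $k$ times: compute a greedy spanner of $\Gamma$ and delete its edges from $\Gamma$.
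4. For each channel $e$ left in $\Gamma$, take in each spanner a path of at most $2h-1$ edges between the blocks of the ends of $e$. These are the $k$ *detours* of $e$. Let $H_e$ consist of the channels of the detours, and the guards of all channels in the connectors of the blocks they visit. Give $e$ the price $\pi=2hk(\tau+\theta)$.
5. Add newly guarded channels to $F$ for as long as this is possible without creating a cycle.

Finally, give each channel that is still unguarded the guard $\bigcup_{g\in F}H_g$.

**Fig. 1.** The Algorithm Disjoint Detours (DD).

---

**Theorem 3.1.** *Let $h,k\ge1$ be integers such that*
$$\lambda\ \ge\ 2200\,h\,k^2\,m^{1/h}\log m. \tag{1}$$
*Then DD computes in polynomial time a protection scheme of stretch at most $261hk$ that fails with probability at most $m\,\psi(2h)^k$.*

**Proof.** By step 5, the two ends of a guarded channel always lie in the same tree at the start of a phase. So a tree that does not span $V$ has at least $\lambda$ unguarded channels leaving it. A spanning tree contains all $2u\ge\lambda$ ends. Thus every tree contains at least $\lambda\ge X$ ends. It follows that step 1 is possible, and that there are at most $2u/\lambda$ trees. When the phases stop we have $u<\lambda$, so $F$ is then a spanning tree.

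We next show that each phase guards at least $u/2$ channels. Fewer than $u/8$ channels are longer than $\tau$. The connectors have total price at most $2S$, so at most $u/(16X)$ of them have price more than $\theta$. Their blocks contain ends of at most $u/8$ channels. There are at most $2u/X\le m$ blocks, so by (F1) the $k$ spanners together contain at most
$$2k\cdot\frac{2u}{X}\cdot m^{1/h}\le\frac u4$$
channels. All other unguarded channels receive guards. Hence there are at most $\log m$ phases.

*Feasibility:* Call a channel guarded in step 4 *broken* if each of its detours contains a failed channel. Here only the spanner edges of a detour are considered. The detours are edge-disjoint, so a channel is broken with probability at most $\psi(2h)^k$.

Suppose that no channel is broken. We show by induction on the phases that $H_e$ joins the ends of $e$. Take a detour of $e$ whose channels are all active. In each block that it visits, the ends at which it enters and leaves are linked by the connector. The channels of the connector were guarded earlier, so their guards join their ends, and these guards belong to $H_e$. This completes the induction. The guards of the final step work because $F$ is a spanning tree.

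*Performance:* A detour has fewer than $2h$ channels, each of length at most $\tau$. It visits at most $2h$ blocks, each with a connector of price at most $\theta$. By induction, $\ell(H_e)$ is at most the price of $e$.

Index the quantities of phase $i$ by $i$, and let $\Lambda_i=\sum_{i'<i}u_{i'}\pi_{i'}$. Phase $i$ adds at most $2u_i/\lambda$ channels to $F$, each of price $\pi_i$. Therefore
$$S_i\le2\Lambda_i/\lambda. \tag{2}$$
Using $X\le17km^{1/h}$, (1) and (2), we obtain
$$\Lambda_{i+1}=\Lambda_i+64hkXS_i+2hk\,u_i\tau_i\le\Big(1+\frac1{\log m}\Big)\Lambda_i+2hk\,u_i\tau_i .$$
So the final value satisfies $\Lambda\le2\mathrm e\,hk\sum_iu_i\tau_i$.

If $\tau_i>x$, then at least $u_i/8$ channels are longer than $x$. Since $u_{i+1}\le u_i/2$,
$$\sum_iu_i\tau_i=\int_0^\infty\sum_{i:\tau_i>x}u_i\,dx\le\int_0^\infty16\,|\{e:\ell_e>x\}|\,dx=16\,\ell(E).$$
The guards built in the phases therefore have total length at most $\Lambda\le87hk\,\ell(E)$. The final step builds fewer than $\lambda$ guards, each of length at most $2\Lambda/\lambda$ by (2). The total is at most $3\Lambda\le261hk\,\ell(E)$.

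*Complexity:* By (1), $h,k\le m$, so each of the at most $\log m$ phases takes polynomial time. □

## 4 Protection at Logarithmic Connectivity

For constant $f$ and $\lambda=O(\log m)$, a channel may need far more than $\lambda$ detours, so they cannot be disjoint. In this section we use overlapping detours, found by sampling.

**Theorem 4.1.** *For every $f<1$, $c\ge1$ and integer $\sigma\ge2$, there is a constant $C$ with the following property. If $m$ is large enough and $\lambda\ge C\log m$, then a randomized polynomial-time algorithm computes, with probability at least $1-m^{-3}$, a protection scheme of stretch at most $m^{5/\sigma}$ that fails with probability at most $m^{-c}$.*

The algorithm uses the constants
$$h=4\sigma^2,\qquad t=\lceil2h(c+2)\rceil,\qquad q=\frac{1-f}{3t},\qquad\beta=q^{-8h^2},$$
and the parameters
$$\delta=m^{-1/h},\qquad K=m^{4/h},\qquad Y=m^{2/\sigma},\qquad k=\Big\lceil\frac{(c+5)\log m}{\log(1/f)}\Big\rceil,$$
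$$\rho=\lfloor\log_\beta Y\rfloor+1,\qquad J=2h(2\rho+1),\qquad R=q^{-2J}\delta^{-2}.$$
Since $J\le4h\log_\beta m+6h$, we have $R\le q^{-12h}m^{3/h}$. We choose $C$ so that
$$q\lambda\ge\max\{4\beta k,\ 32\ln m\},$$
and scale the lengths so that $\ell(E)=m$. A *sample* is a random set that contains each channel independently with probability $q$. Throughout, $W_1,W_2,W_3$ are independent samples.

The algorithm Sampled Detours (Figure 2) works in stages $i=0,1,\dots$. Stage $i$ has the parameters
$$N=m(K/Y)^i,\qquad D=(KY)^i,$$
so that $ND\ge m$. At the start of a stage, $V$ is partitioned into *clusters*, each with a node designated as its *center*. Each node $v$ has a *tether* $T_v\subseteq E$, whose purpose is to join $v$ to its center. We shall maintain the following invariant.

> **(I)** There are at most $N$ clusters, at most $N$ channels have never received a guard, and $\ell(T_v)\le D$ for all $v$.

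Initially, the clusters are single nodes and the tethers are empty.

The *volume* of a cluster is 1 plus $1/D$ times the total length of the channels with an end in it. The volume of a set of clusters is the sum of their volumes. Under (I), the total volume is at most $N+2m/D\le3N$. A channel is *short* if its length is at most $YD$.

Each stage groups the clusters into *pieces*. The *piece graph* is obtained by contracting the pieces and deleting loops. A *ball* of a sample $W$ is the set of pieces within some number of hops of a given piece, using only channels of $W$. A ball $A$ is *dense* if its volume is at most $Y$ and it spans at least $k|A|$ edges of the piece graph.

---

**Algorithm Sampled Detours – SD**

**Input:** A network $G$ and lengths $\ell$.

**Output:** A protection scheme.

While $N>Y$, perform the following stage.

1. Start with each cluster as a piece, and repeatedly draw a sample. If it has a dense ball, find a $k$-edge-connected subgraph of that ball by (F2), and merge its pieces. Stop after $m^2$ consecutive samples without a dense ball.
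2. For each piece $Q$, choose a set $Z_Q$ of at most $kY$ channels that forms a $k$-edge-connected graph on its clusters. If $Q$ is a single cluster, let $Z_Q=\emptyset$. The *link* of two nodes $v,w$ of $Q$ is the union of $T_v$, $T_w$, $Z_Q$, and the tethers of the ends of the channels of $Z_Q$.
3. For each short channel $e$, let $\mathcal P_e$ be the set of paths of at most $J$ short channels, in the piece graph, between the pieces of the ends of $e$. Order $\mathcal P_e$ by number of channels, and then lexicographically. Draw $\lceil R\ln(m^5R)\rceil$ copies of $W_1\cup W_2$. From each copy, put the first member of $\mathcal P_e$ that it contains, if any, in $\mathcal Q_e$.
4. Using $m$ trials, estimate $z_e=\Pr[W_1\cup W_2\cup W_3\text{ contains no member of }\mathcal Q_e]$. Call $e$ *good* if it is short and the estimate is at most $3\delta$. Call all other channels *bad*.
5. The guard of a good channel $e$ in this stage is the union of the paths of $\mathcal Q_e$, each completed by a link in every piece it visits.
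6. Choose a maximal set of pieces at pairwise distance more than $2\rho$ in the graph of good channels, and pick a new center in each. Assign every piece to a chosen piece within distance $2\rho$, which defines the new clusters. The new tether of a node follows such a path to its center, using the guards of step 5 and a link in every piece visited.

Each channel keeps the first guard it received. A channel that never received one gets the guard $E$.

**Fig. 2.** The Algorithm Sampled Detours (SD).

---

The analysis rests on two lemmas, proved in Sections 4.1 and 4.2. The first shows that almost all channels are likely to have a detour of few hops. For a short channel $e$, let $b_e$ be the probability that $W_1\cup W_2$ contains no member of $\mathcal P_e$.

**Lemma 4.2.** *Suppose that (I) holds, that $N>Y$, and that after step 1 a sample has a dense ball with probability at most $1/m$. Then there is a set $L$ of at most $36N\ln m/Y$ pieces such that every piece is within $\rho$ hops of $L$ in the piece graph, and*
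$$\sum_{e\text{ short}}b_e\le6+2|L|\,m^{1/h}/q .$$

The second shows that a few detours are nearly as reliable as all of them.

**Lemma 4.3.** *Let $\mathcal P$ be an ordered family of sets of at most $J$ channels. Call $P\in\mathcal P$ frequent if, with probability at least $1/R$, it is the first member of $\mathcal P$ contained in $W_1\cup W_2$. The probability that $W_1\cup W_2\cup W_3$ contains a member of $\mathcal P$, but no frequent member, is at most $q^{-J}R^{-1/2}=\delta$.*

**Proof of Theorem 4.1.** Since $K/Y\le m^{-1/\sigma}$, there are at most $\sigma$ stages.

A piece of several clusters has volume at most $Y$, and hence at most $Y$ clusters. It is $k$-edge-connected as a graph on these clusters. Indeed, a cut either splits one of the pieces from which it was merged, or is a cut of the subgraph used for the merge. So step 2 is possible by (F2).

Call a stage *accurate* if the following hold.

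- After step 1, a sample has a dense ball with probability at most $1/m$.
- Every $\mathcal Q_e$ contains all frequent members of $\mathcal P_e$.
- Every estimate of step 4 has error at most $\delta$.

Step 1 passes through at most $m$ partitions, so the first condition is violated with probability at most $m(1-1/m)^{m^2}$. There are at most $R$ frequent paths for each channel, so the second is violated with probability at most $m\cdot m^{-5}$. By Hoeffding's inequality, the third is violated with probability at most $2m\exp(-2m\delta^2)$. For large $m$, all stages are therefore accurate with probability at least $1-m^{-3}$. We assume this from now on.

*Feasibility:* Consider the following events, over all stages.

- The faults disconnect some $Z_Q$, as a graph on the clusters of $Q$.
- The faults disconnect $G$.
- For some good $e$, every path of $\mathcal Q_e$ contains a failed channel.

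By (F3), each event of the first two kinds has probability at most $2m^2f^k\le m^{-c-2}$. Since $3tq=1-f$, the set of active channels stochastically contains the union of $t$ independent copies of $W_1\cup W_2\cup W_3$. A good channel has $z_e\le4\delta$, so each event of the third kind has probability at most $(4\delta)^t\le m^{-c-2}$.

There are at most $2\sigma m+1$ events, so with probability at least $1-m^{-c}$ none occurs. In that case, if the tethers of a stage join the nodes they are meant to join, then so do its links, its guards, and the new tethers. By induction, the scheme does not fail.

*Performance:* Assume (I) at the start of a stage. A link has length at most $YD+(2kY+2)D\le(2k+3)YD$. Hence a guard has length at most
$$\lceil R\ln(m^5R)\rceil\,(J+1)(2k+4)\,YD.$$
A new tether has at most $4\rho+1$ times this length. Both bounds are $O(m^{3/h}\log^4m)\,YD$, which is at most $KYD$ for large $m$.

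At most $m/(YD)\le N/Y$ channels are not short. If a short channel has $b_e\le\delta$, then $z_e\le2\delta$ by Lemma 4.3, so it is good. By Lemma 4.2, the number $y$ of bad channels therefore satisfies
$$y\le\frac NY+\frac1\delta\Big(6+\frac{2|L|m^{1/h}}q\Big)=O(m^{2/h}\log m)\,\frac NY .$$

From any piece, follow a path of at most $\rho$ hops towards $L$, and stop before the first bad channel. This ends at one of at most $|L|+2y$ pieces. Two pieces chosen in step 6 cannot end at the same one, since they would then be within $2\rho$ good channels of each other. So there are at most $|L|+2y\le NK/Y$ new clusters. Only bad channels can remain without a guard. Thus (I) holds for the next stage.

The guards kept from stage $i<\sigma$ have total length at most
$$N\cdot KYD=mK^{2i+1}Y\le m^{1+4/\sigma}.$$
At the end, at most $Y$ channels get the guard $E$, which has length $m$. The stretch is therefore at most $(\sigma+1)m^{4/\sigma}\le m^{5/\sigma}$.

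*Complexity:* A stage draws polynomially many samples. The balls of a sample, and the first member of $\mathcal P_e$ that it contains, are found by breadth-first search. □

### 4.1 The Proof of Lemma 4.2

**Proof.** If there is only one piece, let $L$ consist of it. Then every $b_e$ is 0, because $\mathcal P_e$ contains the empty path.

Otherwise, every piece has degree at least $\lambda$. By the Chernoff bound, every piece has degree at least $q\lambda/2$ in $W_1$, except with probability $m\exp(-q\lambda/8)\le m^{-3}$. Suppose that this holds and that $W_1$ has no dense ball. Let $A_r$ be the ball of radius $r$ around some piece. At least $q\lambda|A_r|/4$ edges of $W_1$ meet $A_r$, and they are all spanned by $A_{r+1}$. So if $A_{r+1}$ has volume at most $Y$, then
$$|A_{r+1}|\ge\frac{q\lambda}{4k}|A_r|\ge\beta|A_r| .$$
Every piece has volume at least 1, and $\beta^\rho>Y$. Hence $A_\rho$ has volume more than $Y$.

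Put each piece $Q$ in $L$ independently with probability $\min\{1,4\,\mathrm{vol}(Q)\ln m/Y\}$. Then $\mathbf E|L|\le12N\ln m/Y$, and $L$ misses a given set of volume more than $Y$ with probability at most $m^{-4}$.

Say that $W_1$ *covers* if every piece is within $\rho$ hops of $L$ in $W_1$. Over the choice of both $L$ and $W_1$, this fails with probability at most $1/m+2m^{-3}\le2/m$. By Markov's inequality, we can fix an $L$ with $|L|\le36N\ln m/Y$ for which $W_1$ fails to cover with probability at most $6/m$. In particular, every piece is within $\rho$ hops of $L$ in the piece graph.

Fix a covering $W_1$, and assign every piece to a nearest member of $L$ in $W_1$. This partitions the pieces into $|L|$ cells. Every piece of volume more than $Y$ belongs to $L$. Each channel on a shortest path to $L$ has an end in a piece outside $L$, and is therefore short.

Now scan the short channels in a fixed order, regarding them as edges between cells. Call $e$ *needed* if its cells are not connected by a path of at most $2h-1$ channels kept so far. Keep $e$ if it is needed and belongs to $W_2$. Whether $e$ is needed is independent of whether $e\in W_2$. By (F1), at most $2|L|m^{1/h}$ channels are kept. So the expected number of needed channels is at most $2|L|m^{1/h}/q$.

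If $e$ is not needed, take its path of kept channels, and cross each cell on it by at most $2\rho$ short channels of $W_1$. This gives a walk of at most $2h-1+4h\rho\le J$ short channels in $W_1\cup W_2$, which contains a member of $\mathcal P_e$. Finally, the samples $W_1$ that do not cover contribute at most $m\cdot6/m=6$ to $\sum_eb_e$. □

### 4.2 The Proof of Lemma 4.3

**Proof.** Let $W=W_1\cup W_2\cup W_3$. Let $a_P$ be the probability that $P$ is the first member of $\mathcal P$ contained in $W$, and let $a'_P$ be the same probability for $W_1\cup W_2$.

Given $W$, each of its channels lies in at least two of the three samples, independently, with probability
$$\frac{3q^2-2q^3}{3q-3q^2+q^3}\ge q .$$
Suppose that $P$ is first in $W$, and that all its channels lie in at least two samples. Then $P$ is first in each of $W_1\cup W_2$, $W_2\cup W_3$ and $W_1\cup W_3$, because these sets contain $P$ and are contained in $W$.

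For independent $W_1,W_2,W_3$, the generalized Hölder inequality [17] states that
$$\mathbf E\big[g_1(W_1,W_2)\,g_2(W_2,W_3)\,g_3(W_1,W_3)\big]\le\|g_1\|_2\|g_2\|_2\|g_3\|_2 .$$
Applied to the indicators of these three events, it gives $q^Ja_P\le(a'_P)^{3/2}$. Since $\sum_Pa'_P\le1$, the sum of $a_P$ over all $P$ with $a'_P<1/R$ is at most $q^{-J}R^{-1/2}$. □

## 5 Assignments in General Networks

We now replace every channel of a fault-free route by one of its guards. To spread the load, we use many protection schemes, each computed with lengths that penalize the channels used by the earlier ones.

**Lemma 5.1.** *Suppose that, for any positive rational lengths, a subroutine returns a protection scheme of stretch at most $\kappa$, where $\kappa\ge1$, that fails with probability at most $\epsilon/m^2$. Then $m^2$ calls and deterministic polynomial time suffice to compute a $(1-\epsilon)$-fault-tolerant assignment $\phi$ with*
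$$\mathsf{Cong}(\phi)\le3\kappa B+s_{\max}\log m .$$

**Proof.** Start with all lengths equal to 1. In round $a=1,\dots,m^2$, obtain a scheme $(H^a_e)$. Let $y^a_g=|\{e:g\in H_e^a\}|\le m$, and multiply each $\ell_g$ by $1+y_g^a/m$.

Since $\sum_g\ell_gy_g^a\le\kappa\,\ell(E)$, a round multiplies $\ell(E)$ by at most $1+\kappa/m$. Using $2^x\le1+x$ on $[0,1]$, we obtain $2^{\sum_ay_g^a/m}\le m\exp(\kappa m)$. Hence
$$\frac1{m^2}\sum_ay_g^a\le2\kappa\qquad\text{for every channel }g. \tag{3}$$

Compute a fractional flow of congestion $B$ and decompose it into paths. Independently for each message $j$, choose a path $P_j$ according to its flow and a uniformly random index $a_j$. Set
$$\phi(j)=\bigcup_{e\in P_j}H_e^{a_j}.$$

*Feasibility:* With probability at least $1-\epsilon$, none of the $m^2$ schemes fails. Then all messages arrive, whatever the choices of $P_j$ and $a_j$.

*Performance:* The expected total size of the messages with $e\in P_j$ is at most $B$, for every $e$. So by (3), the expected load of every channel is at most $2\kappa B$. Let
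$$\Psi=\sum_g\ \prod_{j:g\in\phi(j)}\Big(1+\frac{s_j}{s_{\max}}\Big).$$
By independence, $\mathbf E\Psi\le m\exp(2\kappa B/s_{\max})$. Also, $\mathsf{Cong}(\phi)\le s_{\max}\log\Psi$. Each message has polynomially many choices, so the method of conditional expectations [18] finds choices with $\Psi\le\mathbf E\Psi$ in polynomial time. The bound follows since $2\log\mathrm e<3$. □

**Remark.** The schemes do not depend on the messages. We may therefore draw $P_j$ from Räcke's oblivious routing [12], in which the expected load of every channel is $O(B\log m)$. Each message then selects its channels knowing neither the faults nor the other messages. By Jensen's inequality applied to $\log\Psi$, the expected congestion is $O((\kappa B+s_{\max})\log m)$.

Combining Lemma 5.1 with Theorem 3.1 gives the following.

**Theorem 5.2.** *Let $h\ge1$ be an integer, and let*
$$k=\Big\lceil\frac{\log(m^3/\epsilon)}{\log(1/\psi(2h))}\Big\rceil .$$
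*If $\lambda\ge2200hk^2m^{1/h}\log m$, then a $(1-\epsilon)$-fault-tolerant assignment of congestion at most $783hk\,B+s_{\max}\log m$ can be computed in deterministic polynomial time.*

Combining it with Theorem 4.1, applied with $c+2$ in place of $c$ and with $5/\sigma<\gamma$, gives the result for logarithmic connectivity.

**Theorem 5.3.** *For every $f<1$, $c\ge1$ and $\gamma>0$, there is a constant $C$ with the following property. If $m$ is large enough, $\lambda\ge C\log m$ and $\epsilon\ge m^{-c}$, then there is a $(1-\epsilon)$-fault-tolerant assignment of congestion at most $m^\gamma B+s_{\max}\log m$. A randomized polynomial-time algorithm finds one with probability at least $1-1/m$.*

**Corollary 5.4.** *Let $c\ge1$ be fixed, let $\epsilon\ge m^{-c}$, and let $m$ be large enough. For a suitable $h$, Theorem 5.2 yields congestion*

*(a) $O(B\log^2m/\log\log m)+s_{\max}\log m$, if $f\le1/\log m$ and $\lambda\ge\log^5m$;*

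*(b) $O(B\log m)+s_{\max}\log m$, if $f<1$ and $\gamma>0$ are fixed and $\lambda\ge m^\gamma$.*

*If moreover all $f_e$ equal $f$ and $\epsilon\le1/m$, then the congestion is $O(\log m)\,\mathsf{Cong}^\star$ in case (a), and $O(\mathsf{Cong}^\star)+s_{\max}\log m$ in case (b).*

**Proof.** In case (a), take $h=\lceil\log m/\log\log m\rceil$. Then $m^{1/h}\le\log m$ and $\psi(2h)\le2hf\le1/2$. In case (b), take $h=\lceil2/\gamma\rceil$. In both cases $k=O(\log m)$, and (1) holds for large $m$.

For the last statement, let $k_0=\lceil\log(1/\epsilon)/\log(1/f)\rceil$. In a feasible assignment $\phi$, every cut between the endpoints of $j$ contains at least $k_0$ channels of $\phi(j)$. By Menger's theorem, $\phi(j)$ contains $k_0$ edge-disjoint paths between them. Splitting each message evenly among its paths shows that $\mathsf{Cong}^\star\ge k_0B$.

Since $\epsilon\le1/m$,
$$k\le1+4k_0\,\frac{\log(1/f)}{\log(1/\psi(2h))}.$$
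The fraction is at most $1+\log(2h)$ in case (a), and is constant in case (b). So $hk$ is $O(k_0\log m)$ in the first case and $O(k_0)$ in the second. Together with $\mathsf{Cong}^\star\ge s_{\max}$, this proves the statement. □

### 5.1 A Lower Bound on the Cost of Fault-Tolerance

The bound of Theorem 5.2 is the product of the number of hops in a detour and the number of detours. Networks of large girth require both factors.

**Theorem 5.5.** *Let $\lambda\ge2$, $r\ge1$, $\mu\ge1$ and $m\ge(2\lambda)^{4r+3}$ be integers. There is a $\lambda$-edge-connected network with $m$ channels, and a set of unit size messages of fault-free congestion at most $\mu$, with the following property. If all channels fail with probability $f>\epsilon$, then every $(1-\epsilon)$-fault-tolerant assignment has congestion at least*
$$\mu\,r\,\Big\lceil\frac{\log(f/\epsilon)}{\log(1/\psi(r))}\Big\rceil .$$

**Proof.** By the theorem of Erdős and Sachs [19], there is a $2\lambda$-regular graph of girth at least $4r+2$ on at most $(2\lambda)^{4r+2}$ nodes. By (F2), it has a $\lambda$-edge-connected subgraph $G_0$, which has at most $m/2$ edges. Attach one new node to a node of $G_0$ by enough parallel channels to make the total $m$. These channels lie on no path between nodes of $G_0$, and we ignore them.

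For each edge of $G_0$, create $\mu$ messages between its ends. Routing each message on its own edge gives congestion $\mu$.

Let $\phi$ be feasible, and let $j$ be a message of the edge $e=vw$. In $G_0-e$, the nodes within distance $2r$ of $v$ induce a tree that does not contain $w$. For $r<i\le2r$, let $n_i$ be the number of channels of $\phi(j)$ between depths $i-1$ and $i$ of this tree. Every path from $v$ to $w$ in $\phi(j)-e$ begins with one of the $n_i$ tree paths of length $i$ that end in these channels.

Each of these tree paths contains a fault with probability $\psi(i)\ge\psi(r)$. By Harris's inequality [20], decreasing events of independent variables are positively correlated. So with probability at least $f\,\psi(r)^{n_i}$, the channel $e$ fails and all these paths contain faults. Message $j$ is then lost, and therefore $f\,\psi(r)^{n_i}\le\epsilon$.

Summing the resulting bound on $n_i$ over the $r$ values of $i$ bounds from below the number of edges of $G_0$ in each $\phi(j)$. There are $\mu$ messages per edge of $G_0$, so the average load on $G_0$ is at least the stated quantity. □

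Let $r$ be the largest value allowed, so that $r=\Theta(\log m/\log\lambda)$. Theorem 5.5 has three consequences.

1. **Theorem 5.2 is tight in the cases of Corollary 5.4.** Suppose that $r=\Theta(h)$, $(1-f)^{2h}=\Omega(1)$ and $\epsilon\le\min\{f^2,1/m\}$. Then $\log(f/\epsilon)=\Omega(\log(m^3/\epsilon))$. Since $\psi(2h)\le\lceil2h/r\rceil\psi(r)$, also $\log(1/\psi(r))=O(\log(1/\psi(2h)))$. So the lower bound is $\Omega(hk\mu)$. This covers case (a) with $\lambda=\lceil\log^5m\rceil$. In case (b), tightness follows from $\mathsf{Cong}^\star\ge k_0B$.

2. **The factor in Theorem 5.3 cannot be polylogarithmic.** We have $\ln(1/\psi(r))\le(1-f)^r/f$. For $\epsilon\le f/2$, the loss is therefore $\Omega(f(1-f)^{-r})$. For fixed $f$, this is $m^{\Omega(1/\log\lambda)}$.

3. **The threshold for a polylogarithmic loss is of order $f_0=(\log\log m)^2/\log m$.** Let $\epsilon=m^{-c}$. If $f=O(f_0)$, then $h=\lceil\log m/\log\log m\rceil$ makes $k$ polylogarithmic, so Theorem 5.2 gives a polylogarithmic loss at some polylogarithmic connectivity. If $f=\omega(f_0)$, then $f(1-f)^{-r}=(\log m)^{\omega(1)}$ at every polylogarithmic connectivity.

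## 6 Open Problems

For fixed $f$ and polylogarithmic $\lambda=\omega(\log m)$, the worst-case loss lies between $m^{\Omega(1/\log\log m)}$ and $m^{o(1)}$. We have not determined its exponent, and we expect the lower bound to be the correct one. It would also be interesting to reduce the connectivity in Corollary 5.4(a) from $\log^5m$ to $O(\log m)$, and to derandomize SD.

Our results concern unit capacities and channel faults. With arbitrary capacities, connectivity alone cannot bound the loss, since a fast channel may have only slow channels to protect it. A good approximation of $\mathsf{Cong}^\star$ may still be possible. With node faults, two guards that meet at a node fail together, so a result for highly node-connected networks seems to require a different way of composing guards.
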